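# On the convergence of rigid NL grammar inference: a short proof from a closed form

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with learning rigid non-associative Lambek grammars from generalized functor-argument structures. Béchet and Foret introduced a unification-based algorithm for this task, called *RGC*, and proved that it converges in Gold's model. We give a simpler proof of their theorem. The unification problem raised by *RGC* has an explicit solution, which depends only on a set of local facts read off the examples. A rigid grammar produces finitely many such facts. Once they have all been seen, the output is constant and correct.

**Keywords** GRAMMATICAL INFERENCE, RIGID CATEGORIAL GRAMMARS, NON-ASSOCIATIVE LAMBEK CALCULUS, UNIFICATION, IDENTIFICATION IN THE LIMIT

## 1 Introduction and background

Rigid grammars of the non-associative Lambek calculus ($NL$) can be learned from generalized functor-argument structures (Béchet and Foret (2003)). An explicit learner, *RGC*, is given in Béchet and Foret (2005), whose main result (Theorem 4 there) is that *RGC* converges to a grammar with the target structure language. We prove this theorem again, for the same algorithm and under the same hypotheses, starting from the definitions.

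**Learning.** In the model of Gold (1967), a learner reads an enumeration of a language and proposes a grammar after each example. It learns a class when, on every enumeration of every language of the class, its proposals are eventually one fixed grammar generating that language. As usual, grammars that differ only by the names of their variables are identified.

**Categorial grammars.** *Types* are built with $/$ and $\backslash$ from primitive types, among which is the sentence type $S$, and possibly from variables. Substitutions act on variables only. Over a finite alphabet $\Sigma$ of words, a *lexicon* gives finitely many types to each word. It is *rigid* if it gives at most one. We refer to Lambek (1961) for the rules of $NL$, which the proof does not use.

**Learning categorial grammars.** Inference by unification goes back to Buszkowski and Penn (1990), and its convergence for classical categorial grammars is proved in Kanazawa (1998). Bonato and Retoré (2013) adapt it to associative Lambek grammars.

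The only earlier convergence proof for *RGC* that we know is the original one, which follows Kanazawa's plan. It orders grammars by substitution and inclusion, bounds every output by the target, and shows by an incrementality lemma that the outputs increase. The lexicons then stabilize because only finitely many lie below the target, up to renaming. A second finiteness argument stabilizes the constraints.

We write down the output instead. This removes the order on grammars, the incrementality lemma, the counting of grammars up to renaming and the two-stage limit. The only limit argument left is that an enumeration exhausts a finite set.

Learning by collecting finitely many local facts is a known method: see García and Vidal (1990), and Heinz (2010) for a general account. The vicinities of words used for dependency grammars by Béchet, Dikovsky and Foret (2010) are in a similar spirit. Our contribution is to show that *RGC* is itself a learner of this kind.

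**Organization of the paper.** Sections 2 and 3 recall the structures and the algorithm. Section 4 defines the local facts and the grammar they determine. Section 5 identifies this grammar with the output of *RGC* and proves convergence. Section 6 draws some consequences.

## 2 $FA$ structures and their typings

### 2.1 $FA$ structures

A *functor-argument structure* ($FA$ structure) is a finite binary tree with words at its leaves, in which each internal node has a *functor child* and an *argument child*. The *direction* of an internal node is $r$ if the argument is on the right (rule $/_{e^+}$) and $\ell$ if it is on the left (rule $\backslash_{e^+}$). To treat both directions at once we put

$$A \mid_r B = A/B, \qquad A \mid_\ell B = B\backslash A .$$

### 2.2 Typings

A *grammar* $K$ consists of a lexicon and a set of *allowed sequents* $C \vdash B$ between types. It is rigid if its lexicon is, and we then write $K(a)$ for the type of the word $a$. Two cases matter:

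- in an *$NL$ grammar*, the allowed sequents are those valid in $NL$;
- in a *grammar with variables and constraints*, they are listed explicitly and called *constraints*.

**Definition.** A *typing* in $K$ of an $FA$ structure gives a type to each node so that:

- the root has type $S$;
- each leaf has one of the types of its word;
- if an internal node has direction $d$ and type $A$, then its functor child has a type $A \mid_d B$ and its argument child a type $C$, where $C \vdash B$ is allowed.

In the last clause we say that the node *expects* $B$. The set of structures that have a typing in $K$ is written $L(K)$.

Typings are the generalized $AB$ deductions of $S$. Thus $L(K)$ is the language that Béchet and Foret (2005) denote by $\mathcal{FL}_{GAB}(K)$ in the first case and by $\mathbf{FL}_{GAB}(K)$ in the second.

## 3 The algorithm on functor-argument data

Let $D$ be a finite set of $FA$ structures, with pairwise disjoint sets of nodes. The algorithm of Béchet and Foret attaches a type $t_n$ to each node $n$ of $D$ and then unifies. All the variables $x_m$ and $y_n$ below are distinct.

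**Algorithm computing $RGC(D)$:**

1. Put $t_n = S$ for each root $n$.
2. Put $t_m = x_m$ for each argument child $m$.
3. Going down each tree, for each internal node $n$ with direction $d$ and argument child $m$, give the functor child the type $t_n \mid_d y_n$ and record the constraint $x_m \vdash y_n$.
4. Let $GFC(D)$ be the grammar with these constraints in which each word has the types of the leaves it labels.
5. Compute a most general unifier $\mu$ of $GFC(D)$, or fail if there is no unifier.
6. Return $RGC(D) = \mu(GFC(D))$, where $\mu$ acts on both the lexicon and the constraints.

Here a *unifier* is a substitution $\sigma$ for the variables $x_m, y_n$ that makes $\sigma(GFC(D))$ rigid. A unifier $\mu$ is *most general* if every unifier has the form $\rho \circ \mu$ on these variables. Two most general unifiers are instances of each other, so they differ by a renaming and either may be used in step 6.

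## 4 Grammars built from profiles

**Definition.** The *address* $h(n)$ of a node is a word followed by a string of directions:

- a leaf labelled $a$ has address $a$;
- an internal node of direction $d$ has address $ud$, where $u$ is the address of its functor child.

The *profile* of a set of structures is the triple $(P,R,E)$, where:

- $P$ is the set of addresses of its nodes;
- $R$ is the set of addresses of its roots;
- $E$ is the set of pairs $(h(n),h(m))$ with $m$ the argument child of $n$.

Inclusion of profiles is componentwise.

The next lemma is a form of Béchet and Foret's observation that deductions involve only head subtypes and argument subtypes of the lexicon.

**Lemma 1 (Rigidity)** *Let $K$ be a rigid grammar. Over all typings in $K$, the type of a node, and the type it expects if it is internal, depend only on its address. The profile of $L(K)$ is finite.*

**Proof:** We use induction on the length of the address. A node with address $a$ has type $K(a)$. A node with address $ud$ has a functor child with address $u$. The type $A \mid_d B$ of this child is determined by $u$, and it determines the type $A$ of the node and the expected type $B$.

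Passing from $A \mid_d B$ to $A$ removes at least one connective. So an address that begins with $a$ has at most as many directions as $K(a)$ has connectives. As $\Sigma$ is finite, finitely many addresses occur. ■

For an address $u$ occurring in $L(K)$, we write $\mathrm{type}_K(u)$ and $\mathrm{exp}_K(u)$ for the two types given by the lemma. Whenever $ud$ occurs, we have

$$\mathrm{type}_K(u) = \mathrm{type}_K(ud) \mid_d \mathrm{exp}_K(ud). \tag{i}$$

Now let $G$ be rigid and let $D \subseteq L(G)$ be finite, with profile $(P,R,E)$. For $u \in P$, the three conditions $ur \in P$, $u\ell \in P$ and $u \in R$ exclude one another, since they force $\mathrm{type}_G(u)$ to have the forms $A/B$, $B\backslash A$ and $S$ respectively. The following definition is therefore unambiguous.

**Definition.** Take distinct variables $Y_u$ and $Z_u$. For $u \in P$, from longer addresses to shorter ones, put

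$$T_u = \begin{cases} T_{ud} \mid_d Y_{ud} & \text{if } ud \in P \text{ for a direction } d,\\ S & \text{if } u \in R,\\ Z_u & \text{otherwise.} \end{cases}$$

The rigid grammar with variables and constraints $H(D)$ is

$$\boxed{\,H(D) = \big\langle\, \{a \mapsto T_a : a \in P\cap\Sigma\},\ \ \{T_v \vdash Y_u : (u,v) \in E\} \,\big\rangle .}$$

It depends only on the profile of $D$.

**Example 1** Let $D$ consist of $\backslash_{e^+}(\mathit{John},\mathit{runs})$ and $\backslash_{e^+}(\mathit{Mary},\backslash_{e^+}(\mathit{runs},\mathit{fast}))$. The internal nodes have addresses $\alpha = \mathit{runs}\,\ell$, $\beta = \mathit{fast}\,\ell$ and $\gamma = \mathit{fast}\,\ell\ell$. We have $R = \{\alpha,\gamma\}$ and $E = \{(\alpha,\mathit{John}), (\beta,\mathit{runs}), (\gamma,\mathit{Mary})\}$. The grammar $H(D)$ is:

| word | type | constraints |
|---|---|---|
| *John* | $Z_{\mathit{John}}$ | |
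| *Mary* | $Z_{\mathit{Mary}}$ | |
| *runs* | $Y_\alpha\backslash S$ | $Z_{\mathit{John}} \vdash Y_\alpha$ |
| *fast* | $Y_\beta\backslash(Y_\gamma\backslash S)$ | $Y_\alpha\backslash S \vdash Y_\beta$, $\ Z_{\mathit{Mary}} \vdash Y_\gamma$ |

## 5 Properties of algorithm $RGC$

Part (2) below is proved by substituting into the target grammar, as in Buszkowski and Penn (1990) and Béchet and Foret (2005). The same substitution then solves the unification problem in part (3).

**Property 2** *Let $G$ be a rigid grammar and $D$ a finite subset of $L(G)$. Then:*

1. *every structure whose profile is included in that of $D$ belongs to $L(H(D))$;*
2. *$L(H(D)) \subseteq L(G)$;*
3. *$RGC(D)$ exists and equals $H(D)$.*

**Proof of property 2 (1):** Give each node $n$ of the structure the type $T_{h(n)}$. The root gets $S$, since its address is in $R$, and a leaf labelled $a$ gets $T_a$. At an internal node with address $ud$, the functor child gets $T_u = T_{ud} \mid_d Y_{ud}$. The argument child gets some $T_v$ with $(ud,v) \in E$, so $T_v \vdash Y_{ud}$ is a constraint. This is a typing in $H(D)$. ■

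**Proof of property 2 (2):** For any rigid grammar $K$ with $D \subseteq L(K)$, define a substitution on the variables of $H(D)$ by

$$\rho_K(Y_u) = \mathrm{exp}_K(u), \qquad \rho_K(Z_u) = \mathrm{type}_K(u).$$

Then

$$\rho_K(T_u) = \mathrm{type}_K(u) \quad \text{for all } u \in P. \tag{ii}$$

Indeed, if $T_u = Z_u$ this is the definition, and if $u \in R$ both sides are $S$. If $ud \in P$, it follows from (i) and from (ii) for the longer address $ud$.

Take $K = G$. The substitution $\rho_G$ fixes $S$ and sends $T_a$ to $G(a)$. It sends a constraint $T_v \vdash Y_u$ to $\mathrm{type}_G(v) \vdash \mathrm{exp}_G(u)$. This sequent is allowed in $G$, because a typing in $G$ uses it at any node of $D$ that contributes the pair $(u,v)$. Hence $\rho_G$ turns every typing in $H(D)$ into a typing in $G$. ■

**Proof of property 2 (3):** Put $\theta(x_m) = T_{h(m)}$ and $\theta(y_n) = Y_{h(n)}$. Then $\theta(t_n) = T_{h(n)}$ for every node $n$ of $D$. This holds at roots and at argument children, and it passes from an internal node $n$ with address $ud$ to its functor child, since

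$$\theta(t_n \mid_d y_n) = T_{ud} \mid_d Y_{ud} = T_u .$$

So $\theta$ sends all the types of a word $a$ to $T_a$, and it sends the constraints $x_m \vdash y_n$ onto those of $H(D)$. Thus $\theta$ is a unifier and $\theta(GFC(D)) = H(D)$.

Let $\sigma$ be any unifier. The grammar $K = \sigma(GFC(D))$ is rigid. By steps 1–4, the map $n \mapsto \sigma(t_n)$ is a typing in $K$ of each structure of $D$, in which an internal node $n$ expects $\sigma(y_n)$. So $D \subseteq L(K)$, and Lemma 1 and (ii) give

$$\sigma(x_m) = \mathrm{type}_K(h(m)) = \rho_K(\theta(x_m)), \qquad \sigma(y_n) = \mathrm{exp}_K(h(n)) = \rho_K(\theta(y_n)).$$

Therefore $\theta$ is most general. ■

**Theorem 3 (Convergence; Béchet and Foret (2005))** *Let $G$ be a rigid $NL$ grammar, let $F_1, F_2, \dots$ enumerate $L(G)$, and put $D_p = \{F_1,\dots,F_p\}$. Then $RGC(D_p)$ exists for every $p$, and there is $p_0$ such that for all $p \geq p_0$,*

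$$RGC(D_p) = RGC(D_{p_0}) \quad\text{and}\quad L(RGC(D_p)) = L(G).$$

**Proof:** By property 2 (3), $RGC(D_p)$ exists and equals $H(D_p)$. The profile of $L(G)$ is finite by Lemma 1, and each of its elements comes from some $F_i$. So from some $p_0$ on, $D_p$ has the same profile as $L(G)$, and $H(D_p)$ is constant. For these $p$, property 2 (1) gives $L(G) \subseteq L(H(D_p))$, and property 2 (2) gives the reverse inclusion. ■

## 6 Conclusion and remarks

On data from a rigid grammar, *RGC* amounts to collecting the profile of its input and returning $H(D)$. The formula is so simple because step 3 uses separate variables for an argument and for the type expected of it. No variable is shared between the types of two words, so unification never propagates from one word to another, as it does for classical categorial grammars.

The proof also bounds the number of changes of hypothesis. Suppose that $G$ gives types to $w$ words, and that these types take $k$ arguments in all (a primitive type takes none, and $A \mid_d B$ takes one more than $A$). Put $N = w + k$. By the exclusion noted in Section 4, the addresses that begin with a given word form a chain under the prefix order, and only the last of them can lie in $R$. Hence $|P| \le N$, $|R| \le w$ and $|E| \le kN$. Moreover $R$ and $E$ determine $P$, which consists of the nonempty prefixes of the addresses of roots and argument children. So the output changes at most $w + kN \le N^2$ times.

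The quadratic order cannot be improved. Take $f_i \mapsto S/B$ and $b_j \mapsto B$ for $1 \le i,j \le q$, with $B$ primitive. Then $N = 3q$, and each of the $q^2$ structures $/_{e^+}(f_i,b_j)$ adds a new constraint.

Finally, we used nothing about the allowed sequents of $G$. Theorem 3 therefore holds for the structure languages defined by any other side condition on $C \vdash B$, such as validity in $NL$ with empty antecedents.
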